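# Lower Bounds for Exact Weighted Model Integration with Non-Polynomial Weights on Stars

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing solves weighted model integration (WMI) in polynomial time on trees of bounded diameter when the weights are polynomials. Zeng et al. (2020a) state the same guarantee for every weight family that is closed under products and definite integration and supports efficient symbolic integration. We show that it does not extend to any closed family containing a non-polynomial univariate analytic weight, even on stars. The statement concerns exact computation over the reals, with unlimited preprocessing and arbitrary smooth functions of $k$ arguments as unit-cost operations. There are two cases.

(i) If the weight is not an exponential polynomial, then box queries on a star with $n$ leaves require $2^n/\binom{n+k}{k}$ operations. This bound is unconditional, and the cost remains exponential for $k=0.99n$.

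(ii) If the weight is a non-polynomial exponential polynomial, such as $e^x$, then polynomial cost for a fixed $k$ implies $\mathsf{VP}=\mathsf{VNP}$ over $\mathbb C$.

The main step behind (i) derives $2^n$ algebraically independent integrals from an arbitrary analytic function that is not an exponential polynomial.

## 1 Introduction

Densities that arise in applications are seldom polynomials. Waiting times are modeled by exponentials, and skill rating systems model the performance of players by Gaussians (Minka et al., 2018). Asking who wins a game then combines such densities with linear constraints.

Weighted model integration (WMI) expresses these questions as integrals over the models of a logical formula (Belle et al., 2015). The message-passing solver MP-WMI of Zeng et al. (2020a) computes them exactly on tree-shaped problems. Its analysis separates two requirements. The tree must have bounded diameter, and the weights must satisfy the *tractable weight conditions* (TWC). Polynomials, exponentiated linear functions and their products are listed as families meeting these conditions.

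Later work showed that long paths or cycles can make inference hard (Zeng et al., 2020b). It left the second requirement unexamined. One could hope to accommodate Gaussians, for example, by giving the solver the error function and a few other special functions.

Our contribution is twofold. First, we prove that no supply of smooth functions of boundedly many arguments suffices. A closed family containing a single univariate analytic weight that is not an exponential polynomial forces exponentially many operations on stars. The proof uses no complexity assumption. Second, we show that the remaining non-polynomial weights, including the exponentiated linear ones, are as hard on stars as the permanent. Thus, assuming $\mathsf{VP}\ne\mathsf{VNP}$, polynomials are the only univariate analytic weights that generate a tractable family.

Both results allow unlimited preprocessing, so they also limit inter-query amortization. They count exact operations on real numbers and do not rule out numerical approximation.

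Section 2 fixes the model of computation and Section 3 states the results. Section 4 constructs the hard stars, and Section 5 turns their algebraic properties into lower bounds. Section 6 discusses related work. Full proofs are in the Appendix.

## 2 Background

**Notation.** Variables are uppercase and their values lowercase. We write $[n]=\{1,\dots,n\}$, and for $S\subseteq[n]$ we write $\partial^S=\prod_{i\in S}\partial/\partial s_i$. An *exponential polynomial* is a finite sum $\sum_\lambda p_\lambda(x)e^{\lambda x}$ with $\lambda\in\mathbb C$ and polynomials $p_\lambda$. Equivalently, it solves a nonzero homogeneous linear differential equation with constant coefficients. For a field $K$ with a derivation $D$, the field of constants is $K^D$ and the set of derivatives is $DK$.

**Weighted model integration.** A problem consists of a CNF formula $\Delta$ over linear inequalities and weights $\mathcal W=\{w_\ell\}$ attached to some of its literals. Its value is

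$$\mathsf{WMI}(\Delta,\mathcal W)=\int_{\boldsymbol x\models\Delta}\ \prod_{\ell:\ \boldsymbol x\models\ell}w_\ell(\boldsymbol x)\,d\boldsymbol x .$$

The primal graph joins variables that share a clause. The class $\mathsf{treeWMI}(\Omega)$ consists of the problems with weights in $\Omega$ whose primal graph is a tree of bounded diameter.

A *box query* $\Phi$ is a conjunction of bounds on single variables, with real thresholds. It leaves the primal graph unchanged. Its probability is $\mathsf{WMI}(\Delta\wedge\Phi,\mathcal W)$ divided by a constant.

**Message passing.** MP-WMI sends univariate piecewise functions along the tree. Zeng et al. (2020a, Proposition 24) bound the number of pieces. They deduce tractability under TWC (their Theorem 15) by multiplying this number by the cost of integrating one piece. However, TWC does not bound the length of a piece.

**Example 1 (One long piece).** Take $0\le X\le1$ and $-2\le Y_i\le X$, with weight $2^ie^{2^iy}$ on the literal $Y_i\ge0$. Leaf $i$ sends the message $1+e^{2^ix}$. The product of the $n$ messages has one piece, but its antiderivative has $2^n$ terms.

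This shows only that one way of writing the result is long. A lower bound must cover all ways of writing it, and we now set up a model that does.

**Definition 2 (Closed family).** A family $\Omega$ is *closed* if it contains the positive rational constants and has two properties.

1. It is closed under products.
2. If a univariate $f\in\Omega$ has antiderivative $F$, and $l,u$ are affine functions with rational coefficients, then $F(u(x))-F(l(x))\in\Omega$ wherever this function is defined.

These are conditions (i) and (iii) of TWC (Zeng et al., 2020a, Definition 13). Their condition (ii) asks for efficient symbolic integration. We do not assume it. Instead we let the solver choose its own special functions.

**Definition 3 (Exact solver).** A *solver of arity $k$* is a program with real inputs. Each step does one of the following:

- it applies a *gate*, an arbitrary $C^\infty$ function on an open subset of $\mathbb R^k$, to inputs and earlier values;
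- it branches on the sign or the integer part of an input or an earlier value.

The program returns the value of its last gate. Its *cost* is the largest number of steps on any input. A *box-query solver* for $(\Delta,\mathcal W)$ receives the thresholds of $\Phi$ and returns $\mathsf{WMI}(\Delta\wedge\Phi,\mathcal W)$ exactly. The program and its gates may depend on $(\Delta,\mathcal W)$ in any way.

The model includes arithmetic, table lookups, $\exp$, $\operatorname{erf}$ and hypergeometric functions, nested arbitrarily. It also includes functions designed for the problem at hand, such as the marginal distribution function of any one variable on an interval where it is smooth.

## 3 The Boundary of Tractable Weights

Our first result covers, among others, Gaussian, Laplace-transform, logistic, Cauchy and Gumbel weights, provided the weight is not itself an exponential polynomial.

**Theorem 4 (Unconditional hardness).** *Let $\Omega$ be a closed family. Suppose it contains a univariate weight $w$ that, on some open interval, is analytic, positive and not an exponential polynomial. For every $n$ there is a problem in $\mathsf{treeWMI}(\Omega)$ with $O(n)$ literals and rational coefficients, whose primal graph is a star with $n$ leaves, on which every box-query solver of arity $k$ has cost at least*

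$$\max_{0\le r\le n}\ \frac{\sum_{j\le r}\binom nj}{\binom{k+r}{r}} .\tag{1}$$

*In particular, the cost is at least $2^n/\binom{n+k}{k}$. If $k\le(1-\varepsilon)n$ with $0<\varepsilon<1$, it is at least $e^{\varepsilon^2n/4-1}$.*

*Sketch of Proof.* The answer to the query has $2^n$ algebraically independent partial derivatives of order at most $n$ (Section 4). Each gate contributes at most $\binom{n+k}{k}$ to the transcendence degree of these derivatives (Section 5). ∎

The range of $k$ is nearly optimal. The hard queries have $n+1$ thresholds, so one gate of arity $n+1$ answers them. The theorem counts operations, and we do not bound the bit length of the rational coefficients. The proof shows that all coefficients in a dense open set are hard.

For exponential polynomials this argument gives no exponential bound on stars, because linearly many exponentials generate all the derivatives. The difficulty there lies in the arithmetic.

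**Theorem 5 (Hardness of exponential polynomials).** *Let $\Omega$ be a closed family. Suppose it contains a univariate weight $w$ that, on some open interval, is positive and is an exponential polynomial but not a polynomial. Fix $k$. If all star problems in $\mathsf{treeWMI}(\Omega)$ have box-query solvers of arity $k$ and cost polynomial in their description length, then the permanent has polynomial-size arithmetic circuits over $\mathbb C$. That is, $\mathsf{VP}=\mathsf{VNP}$ over $\mathbb C$.*

*Sketch of Proof.* We choose exponents that cancel exactly on permutation matrices. A linear combination of answers then equals $\tau\operatorname{per}(z)+R(z,e^\tau)$, where $R$ has rational coefficients. An automorphism of $\mathbb C$ that fixes $e^\tau$ and sends $\tau$ to $\tau+1$ isolates the permanent. ∎

Theorem 5 applies to the exponential families listed by Zeng et al. (2020a). Their Theorem 15 therefore fails for these families in our model, unless $\mathsf{VP}=\mathsf{VNP}$.

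For polynomial weights, with degrees written in unary, their argument is sound. Each piece is then a univariate polynomial whose degree is at most the number of variables plus the total degree of the weights. So MP-WMI uses polynomially many arithmetic operations and comparisons. Together with Theorems 4 and 5, this locates the boundary.

**Corollary 6.** *Assume $\mathsf{VP}\ne\mathsf{VNP}$ over $\mathbb C$. Let $w$ be analytic and positive on an open interval, and let $\Omega_w$ be the smallest closed family containing it. Then $\mathsf{treeWMI}(\Omega_w)$ has box-query solvers of bounded arity and polynomial cost if and only if $w$ is a polynomial.*

## 4 Hard Star Problems

### 4.1 Construction

Choose a rational point $x_0$ in the interval of $w$, and define

$$w_1(x)=\int_{x_0}^{x_0+x}w,\qquad w_{j+1}(x)=\int_0^xw_j .$$

There is a rational $\delta>0$ such that all $w_j$ are holomorphic on $|x|<3\delta$ and positive on $(0,3\delta)$. By closure, $w_j(ax+b)\in\Omega$ for rational $a,b$.

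Let $N$ be a constant depending only on $w$, which Proposition 8 will supply. For parameters $a_i\in(0,1)$ and $b_i\in(0,\delta)$, with $0\le i\le n$, put

$$F_i(x)=w_1(x)\,w_N(a_ix+b_i),\qquad G_i(x)=\int_0^xF_i .$$

The star has center $X$, leaves $Y_1,\dots,Y_n$, and formula

$$\Delta=(0\le X\le\delta)\wedge\bigwedge_{i=1}^n(-1\le Y_i\le X)\wedge(Y_i\ge0\vee Y_i<0).$$

The literal $X\ge0$ has weight $F_0$, and $Y_i\ge0$ has weight $F_i$. For $t\in(0,\delta)$ and $s_i\in(0,1)$, the query $X\le t\wedge\bigwedge_iY_i\ge-s_i$ has the answer

$$Z(t,s)=\int_0^tF_0(x)\prod_{i=1}^n\big(s_i+G_i(x)\big)\,dx .\tag{2}$$

The coefficients of this polynomial in $s$ are

$$I_S=\int_0^tF_0\prod_{i\in S}G_i,\qquad S\subseteq[n].$$

We will show that they are algebraically independent as functions of $(t,a,b)$.

### 4.2 One Integral Without a Closed Form

We know almost nothing about $w$. We therefore treat all univariate functions as given, and study how an integral depends on the slope $a$.

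Let $\mathcal M_z$ be the field of germs at $0$ of meromorphic functions of one variable $z$. Let $B=\mathcal M_x\otimes_{\mathbb C}\mathcal M_y$ be the ring of finite sums $\sum u_i(x)v_i(y)$, and let $E$ be its fraction field. On $E(a)$, the derivation

$$D_0=\partial_x+a\,\partial_y$$

differentiates along the line $y=ax+b$. The first step shows that an antiderivative in $E(a)$ can have poles in $a$ only on an algebraic family of lines.

**Proposition 7.** *If $F\in B$ lies in $D_0(E(a))$, then there is a nonzero $Q\in\mathbb C[a,b]$ such that $Q(a,y-ax)\,F\in D_0(E[a])$.*

Intuitively, this means that the Fourier transform of $F$ satisfies a differential equation with constant coefficients along each ray. Taking an antiderivative in $y$ divides the transform by the dual variable. A nonzero solution of such an equation can be divided only finitely often while remaining one. An algebraic version of this argument gives the second step.

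**Proposition 8.** *If $w$ is not an exponential polynomial, there is an $N\ge1$ such that $w_1(x)\,w_N(y)\notin D_0(E(a))$.*

### 4.3 From One Integral to Exponentially Many

Use $(x,a_0,\dots,a_n,y_0,\dots,y_n)$ as coordinates near the origin, where $y_i=a_ix+b_i$. Let $K$ be the field generated by $\mathcal M_x$, all $\mathcal M_{y_i}$ and all $a_i$. Differentiation in $x$ at fixed $(a,b)$ is

$$D=\partial_x+\sum_{i=0}^na_i\,\partial_{y_i}.$$

Call elements of a differential field $K$ *independent modulo derivatives* if no nontrivial $K^D$-linear combination of them lies in $DK$.

**Proposition 9.** *With $N$ as in Proposition 8, the elements $F_i=w_1(x)w_N(y_i)$, for $0\le i\le n$, are independent modulo derivatives in $K$.*

The product at the center of the star turns these $n+1$ independent integrals into $2^n$.

**Proposition 10.** *Let $K\subseteq L$ be differential fields of characteristic zero. Let $F_1,\dots,F_n$ and $H_S$, for $S\subseteq[n]$, lie in $K$. Assume that $H_S,F_1,\dots,F_n$ are independent modulo derivatives for each $S$. If $G_i,I_S\in L$ satisfy*

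$$DG_i=F_i,\qquad DI_S=H_S\prod_{i\in S}G_i,$$

*then the $2^n$ elements $I_S$ are algebraically independent over $K$.*

Taking $H_S=F_0$ shows that the coefficients of (2) are algebraically independent.

## 5 Complexity Analysis

A short program forces an algebraic relation among the derivatives of its output.

**Proposition 11.**

1. *Every nonempty open set of inputs to a solver has a nonempty open subset on which the solver executes one fixed sequence of gates.*
2. *Fix $k$, $m$ and the number of inputs. Let $\mathcal A$ be a set of multi-indices of order at most $r$, with $|\mathcal A|>m\binom{k+r}{r}$. There is a nonzero polynomial $P$ with the following property. If a solver of arity $k$ and cost at most $m$ computes $Z$ on a nonempty open set, then $P\big((\partial^\alpha Z)_{\alpha\in\mathcal A}\big)$ vanishes on a nonempty open subset.*

The polynomial $P$ does not depend on the gates. This is why preprocessing cannot help, and why rational parameters suffice in Theorem 4. MP-WMI amortizes queries on one variable or one edge. For the weights of Theorem 4, the worst-case cost must grow exponentially with the number of variables that a query mentions.

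For a specific weight, Proposition 10 can be applied without the general construction. The following instance comes from skill rating, and its formula is the star $\bigwedge_iX_0\ge X_i$.

**Proposition 12 (Winning a game).** *Let $X_0,\dots,X_{n+1}$ be independent Gaussians. A solver of arity $k$ that computes $\Pr(X_0=\max_iX_i)$ from their means and standard deviations has cost at least $2^n/\binom{n+k}{k}$.*

The method also gives an unconditional bound for the weight $e^x$ on paths. Zeng et al. (2020a) bound the number of pieces by a polynomial whose exponent is linear in the diameter. For this weight, the cost of every solver of bounded arity has such an exponent.

**Proposition 13 (Dependence on the diameter).** *For $c,d\ge1$, there is a formula with $O(cd)$ literals whose primal graph is a path with $d$ edges and which has the following property. One literal has weight $e^x$, and all other weights are constants. Any solver of arity $k\ge2$ that computes the WMI from the coefficients of the literals and the constant weights has cost at least*

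$$\frac{c^{\,d+1}}{\binom{k+d+1}{k}}-2c(d+1).$$

## 6 Related Work

Zeng and Van den Broeck (2019) gave the first tractable class of tree-shaped problems, and Zeng et al. (2020a) enlarged it. Zeng et al. (2020b) proved #P-hardness for trees of linear diameter, and for treewidth two with logarithmic diameter. Those results draw their hardness from the graph. We know of no earlier lower bound for WMI on trees of bounded diameter, and no earlier classification of weights. Gaussian and other parametric weights are used by Merrell et al. (2017) and Zuidberg Dos Martires et al. (2019).

Counting derivatives to obstruct compositions of functions of few variables goes back to Hilbert (1902) and Ostrowski (1920). See Vitushkin (2004) and Beloshapka (2007) for later developments. Proposition 11 is a quantitative form of that argument. Transcendence degree is a standard tool against preprocessing in algebraic complexity (Bürgisser et al., 1997). Langerman (2003) proved a linear lower bound, with preprocessing, for the area of a polygon on one side of a query line.

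Proposition 10 rests on the theorem of Ostrowski (1946) on relations between integrals. It is close to known independence criteria for iterated integrals (Chen, 1977; Deneufchâtel et al., 2011; Raab and Regensburger, 2025). These criteria assume that the integrands are independent modulo derivatives. Our main technical contribution, Propositions 7–9, produces such integrands from every analytic function other than an exponential polynomial. Pila and Tsimerman (2022) study the related question of expressing one integral of an algebraic function through others.

Encoding subset sums in integrals of products is due to Plaisted, who used cosines (Garey and Johnson, 1979, problem AN14). Theorem 5 also covers real exponentials, which do not oscillate. Broadrick et al. (2025) convert real RAM algorithms for marginalization into arithmetic circuits, and our proof makes a similar conversion.

## 7 Conclusions

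Closure under products and integration does not make exact WMI tractable, even on stars. For solvers built from smooth operations of bounded arity, a closed family with a univariate analytic weight outside the exponential polynomials requires exponential cost. Non-polynomial exponential polynomials require superpolynomial cost unless $\mathsf{VP}=\mathsf{VNP}$.

The integral (2) is well suited to numerical quadrature, so these results point to approximation as the way to use non-polynomial weights. We leave open the complexity, in the Turing model, of deciding exactly whether a probability on such a star exceeds $1/2$.

## A Proofs

### A.1 THEOREM 4

*Proof.* Consider the stars of Section 4.1. Fixing some inputs or changing their signs can be absorbed into the gates, so we take $(t,s)$ as the inputs.

Consider the triples $(k,r,m)$ with $m\ge1$, $r\le n$ and

$$m\binom{k+r}{r}<\sum_{j\le r}\binom nj.$$

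There are finitely many, since the inequality forces $k<n$ and $m<2^n$. For each triple, apply Proposition 11 to the derivatives $\partial^S$ with $|S|\le r$. Let $P$ be the product of the resulting polynomials, viewed as a polynomial in variables indexed by the subsets of $[n]$.

By Propositions 8–10, the germs $I_S$ are algebraically independent. Hence the function

$$(t,a,b)\longmapsto P\big((I_{[n]\setminus S})_S\big),$$

which is holomorphic for $|t|<\delta$, $|a_i|<1$ and $|b_i|<\delta$, is not identically zero. It is therefore nonzero on a dense open subset of the real parameter box. Choose rational $(a,b)$ for which it is not identically zero in $t$. The weights of the resulting star lie in $\Omega$.

Suppose a solver for this star has cost below (1). Then $P((\partial^SZ)_S)$ vanishes on an open set. It is analytic in $t$ and polynomial in $s$, so it vanishes identically. At $s=0$ we have $\partial^SZ=I_{[n]\setminus S}$, which contradicts the choice of $(a,b)$.

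Taking $r=n$ gives $2^n/\binom{n+k}{k}$. If $k\le(1-\varepsilon)n$, take $r=\lfloor\varepsilon n/2\rfloor$. Then $k+r\le(1-\varepsilon/2)n$, and

$$\frac{\binom nr}{\binom{k+r}r}\ge\Big(\frac n{k+r}\Big)^r\ge e^{\varepsilon r/2}\ge e^{\varepsilon^2n/4-1}.\qquad∎$$

### A.2 THEOREM 5

*Proof.* **Obtaining an exponential.** Define $w_j$ and $\delta$ as in Section 4.1, and let $W=w_2$. It is an exponential polynomial with some frequency $\lambda\neq0$.

The translates of $W$ span a finite-dimensional space. This space is closed under differentiation, so it contains $e^{\lambda x}$. By analyticity, it is already spanned by the translates by rationals in $(0,\delta)$. Thus

$$e^{\lambda x}=\sum_{j=1}^J\gamma_jW(x+b_j)\tag{3}$$

for some $\gamma_j\in\mathbb C$ and rationals $0<b_1<\dots<b_J<\delta$. These data depend only on $w$. Fix a rational $\delta'>0$ smaller than $b_1$ and smaller than every gap $b_{j+1}-b_j$.

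**The stars.** Let $a_0,\dots,a_n\in[0,1]$ be rational, let $c\in[n+1]^J$, and let $l\in[J]$. Impose $0\le X\le\delta'$ and

$$Y_i\in[0,b_1]\cup\bigcup_{j=1}^J[b_j,\ b_j+a_iX].$$

This is expressed by $0\le Y_i\le b_J+a_iX$ and the clauses $Y_i\le b_j+a_iX\vee Y_i\ge b_{j+1}$ for $1\le j<J$. Add the clause $Y_i\ge b_1\vee Y_i<b_1$. The weights are:

- $W(b_l-a_0x)$ on $X\ge0$;
- $w_1(y)$ on $Y_i\ge0$;
- $c_j/c_{j-1}$ on $Y_i\ge b_j$, where $c_0=1$.

Consider the query $X\le t\wedge\bigwedge_iY_i\ge\sigma_i$, with $t\in(0,\delta')$ and $\sigma_i\in(0,b_1)$. Put $s_i=W(b_1)-W(\sigma_i)$. Since $W'>0$, one gate computes $\sigma_i$ from $s_i$. The answer is

$$Z_{c,l}(t,s)=\int_0^tW(b_l-a_0x)\prod_{i=1}^n\Big(s_i+\sum_jc_j\big(W(b_j+a_ix)-W(b_j)\big)\Big)dx .$$

It is a polynomial of degree at most $n$ in each $c_j$. Interpolate to $c=\gamma$, sum over $l$ with coefficients $\gamma_l$, and use (3). With $z_i=s_i-1$, this shows that

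$$Z^*(t,z)=\int_0^te^{-\lambda a_0x}\prod_{i=1}^n\big(z_i+e^{\lambda a_ix}\big)\,dx$$

is a linear combination, with constant complex coefficients, of the $J(n+1)^J$ functions $Z_{c,l}$.

**Encoding the permanent.** Let $n=p^2$, and index the leaves by the entries $(i,j)$ of a $p\times p$ matrix. With $\beta=p+1$, put

$$A_{ij}=\beta^i+\beta^{p+j},\qquad A_*=\sum_{r=1}^{2p}\beta^r,\qquad M=\sum_{i,j}A_{ij}=pA_* .$$

For a set $S$ of entries, let $A_S$ be the sum of its $A_{ij}$. No carries occur in base $\beta$. So $A_S=A_*$ exactly when $S$ is the support of a permutation matrix.

Choose $a_{ij}=A_{ij}/M$ and $a_0=1-A_*/M$. These numbers have $O(p\log p)$ bits. Write $\tau=\lambda t/M$, $q=e^\tau$ and $z^S=\prod_{(i,j)\in S}z_{ij}$. Expanding the product gives

$$\frac\lambda M\,Z^*(t,z)=\tau\operatorname{per}(z)+\sum_{S:\ A_S\ne A_*}z^S\,\frac{q^{A_*-A_S}-1}{A_*-A_S}.\tag{4}$$

**From solvers to circuits.** Suppose all these stars have solvers of polynomial cost. Applying Proposition 11(1) to each solver in turn gives an open set of $(t,s)$ on which none of them changes its sequence of gates.

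Choose a point $(t,s^\circ)$ in this set such that $\tau$ and $q$ are algebraically independent over $\mathbb Q$. This excludes only countably many $t$. Indeed, each nonzero rational polynomial in $\tau$ and $e^\tau$ is a nonzero entire function of $\tau$.

Fix this $t$. Replace each gate by its Taylor polynomial of degree $n$ at the point where it is evaluated when $s=s^\circ$. Each replacement takes $O\big(\binom{n+k}{k}\big)$ arithmetic operations. The resulting circuit agrees with $Z_{c,l}(t,\cdot)$ through order $n$ at $s^\circ$.

The polynomial $Z_{c,l}(t,\cdot)$ has degree at most $n$. It is therefore the sum of the homogeneous components of degree at most $n$ of this circuit, in the variables $s-s^\circ$. Extracting them multiplies the size by $O(n^2)$ (Strassen, 1973). Hence (4), as a polynomial in $z$, has a circuit of polynomial size over $\mathbb C$.

**Isolating the permanent.** The automorphism of $\mathbb Q(\tau,q)$ that fixes $q$ and sends $\tau$ to $\tau+1$ extends to $\mathbb C$. Apply it to the constants of the circuit. The new circuit computes (4) with $\tau+1$ in place of $\tau$ and with $q$ unchanged. The difference of the two circuits is $\operatorname{per}(z)$. The permanent is $\mathsf{VNP}$-complete (Valiant, 1979), which finishes the proof. ∎

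### A.3 PROPOSITION 7

We use the unit theorem of Rosenlicht (1961): *a nowhere vanishing regular function on a product $V_1\times V_2$ of irreducible complex varieties has the form $u(p_1)v(p_2)$, with $u$ and $v$ nowhere vanishing regular functions on the factors.*

*Proof.* Let $F=D_0R$. Write $R=P/Q_0$ in lowest terms in $E[a]$, where

$$Q_0=q_ea^e+\dots+a^d,\qquad q_e\ne0.$$

**Step 1: $B$ has no nonzero proper ideal stable under $\partial_x$.** In a nonzero stable ideal, choose a nonzero element $\sum_{i=1}^ru_i(x)v_i(y)$ with $r$ minimal. Divide by $u_1$, so that $u_1=1$. Its $x$-derivative has fewer terms and so is zero. The $v_i$ are linearly independent by minimality, so all $u_i$ are constant. The element thus lies in the field $\mathcal M_y$ and is a unit. The same argument applies to $\partial_y$.

**Step 2: $q_e$ and $1/q_e$ are integral over $B$.** Consider the nonzero ideal

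$$\mathfrak a=\{U\in B[a]:UR\in B[a]\}.$$

It is stable under $D_0$, because $(D_0U)R=D_0(UR)-UF$. For $U=u_ia^i+\dots+u_ja^j$ we have

$$D_0U=(\partial_xu_i)a^i+\dots+(\partial_yu_j)a^{j+1}.$$

So the lowest coefficients of elements of $\mathfrak a$, together with $0$, form an ideal of $B$ stable under $\partial_x$. The leading coefficients likewise form an ideal stable under $\partial_y$.

By Step 1, $\mathfrak a$ contains a monic polynomial and a polynomial with lowest coefficient $1$. Both are divisible by $Q_0$ in $E[a]$. Hence the nonzero roots of $Q_0$ and their reciprocals are integral over $B$. Up to sign, $q_e$ is the product of these roots.

**Step 3: $q_e=u(x)v(y)$.** Choose finitely generated subalgebras $B_1\subset\mathcal M_x$ and $B_2\subset\mathcal M_y$ such that $q_e^{\pm1}$ lie in the fraction field of $B_1\otimes B_2$ and are integral over it. After inverting one element in each, $B_1$ and $B_2$ are coordinate rings of smooth irreducible varieties. Then $B_1\otimes B_2$ is integrally closed, so $q_e$ is a unit in it. The unit theorem gives the factorization.

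**Step 4: the denominator is a polynomial in $(a,b)$.** From

$$Q_0\,D_0P-P\,D_0Q_0=FQ_0^2$$

and coprimality, $Q_0$ divides $D_0Q_0$. Since $Q_0$ is monic, $D_0Q_0$ has degree at most $d$. Thus $D_0Q_0=\alpha Q_0$ for some $\alpha\in E$. The coefficient of $a^e$ gives $\alpha=\partial_xq_e/q_e=u'/u$. Therefore $Q=Q_0/u(x)$ satisfies $D_0Q=0$.

Write $Q=\sum_{j=0}^dp_ja^j$. Then $\partial_xp_j+\partial_yp_{j-1}=0$ for $0\le j\le d+1$, where $p_{-1}=p_{d+1}=0$. Induction from each end gives

$$\partial_x^{j+1}p_j=0,\qquad\partial_y^{d-j+1}p_j=0.$$

So $Q\in\mathbb C[x,y,a]=\mathbb C[x,a,b]$, where $b=y-ax$. In these coordinates $D_0$ is $\partial/\partial x$, so $Q\in\mathbb C[a,b]$. Finally, $QF=D_0(QR)$ and $QR\in E[a]$. ∎

### A.4 PROPOSITION 8

*Proof.* **An algebraic Fourier transform.** Regard $E$ as a module over $\mathbb C[\xi,\eta]$, with $\xi=\partial_x$ and $\eta=\partial_y$. Put

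$$\widehat E=\mathbb C(\xi,\eta)\otimes_{\mathbb C[\xi,\eta]}E,\qquad\widehat u=1\otimes u.$$

Then $\widehat u=0$ exactly when a nonzero differential operator with constant coefficients kills $u$.

Let $v$ be the image of $w_1(x)w_1(y)$. Since $w$ is not an exponential polynomial, the derivatives of $w_1$ are linearly independent. So are the products $w_1^{(i)}(x)w_1^{(j)}(y)$, and hence $v\neq0$. The image of $w_1(x)w_N(y)$ is $\eta^{1-N}v$.

Multiplication by $x$ and $y$ extends to $\widehat E$ by the rules

$$x(r\otimes u)=r\otimes xu-\frac{\partial r}{\partial\xi}\otimes u,\qquad y(r\otimes u)=r\otimes yu-\frac{\partial r}{\partial\eta}\otimes u .$$

These are well defined by the Leibniz rule. Set $\rho=-\xi/\eta$ and $T=y-\rho x$. For $r\in\mathbb C(\xi,\eta)$,

$$Tr=rT-\Big(\frac{\partial r}{\partial\eta}-\rho\frac{\partial r}{\partial\xi}\Big).$$

In particular, $T\rho=\rho T$ and $T\eta=\eta T-1$. So $T$ and $\eta$ are linear over the field $\mathbb C(\rho)$, and

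$$p(T)\,\eta=\eta\,p(T)-p'(T)\qquad\text{for all }p\in\mathbb C(\rho)[T].\tag{5}$$

**An antiderivative gives an equation in $T$.** Map $E[a]$ to $\widehat E$ by $\sum_j a^ju_j\mapsto\sum_j\rho^j\widehat{u_j}$. This map kills $D_0(E[a])$, since $\xi+\rho\eta=0$. It turns multiplication by $a$ into $\rho$, and multiplication by $y-ax$ into $T$.

If $F\in B$ lies in $D_0(E(a))$, Proposition 7 therefore gives $Q(\rho,T)\widehat F=0$. That is, a nonzero element of $\mathbb C(\rho)[T]$ kills $\widehat F$.

**Multiplication by $\eta$ raises the order.** For an irreducible $\pi\in\mathbb C(\rho)[T]$, say that $u$ has *$\pi$-order* $j\ge1$ if $\pi^ju=0$ and $\pi^{j-1}u\neq0$. In that case (5) gives

$$\pi^{j+1}\eta u=0,\qquad\pi^j\eta u=-j\,\pi'\pi^{j-1}u\ne0,$$

because $\pi'$ is coprime to $\pi$. So $\eta u$ has $\pi$-order $j+1$.

If $w_1(x)w_1(y)\notin D_0(E(a))$, take $N=1$. Otherwise, a nonzero polynomial in $T$ of some degree $d$ kills $v$. We claim that $N=d+1$ works.

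If it does not, a nonzero polynomial in $T$ kills $u=\eta^{-d}v\ne0$. Decompose $u$ into primary components, and choose a nonzero one, belonging to $\pi$. The corresponding component of $v=\eta^du$ has $\pi$-order at least $d+1$. Every polynomial that kills $v$ is then divisible by $\pi^{d+1}$, contradicting the choice of $d$. ∎

### A.5 PROPOSITION 9

*Proof.* Suppose there is a nontrivial relation. By symmetry and scaling, we may assume

$$F_0+\sum_{i\ge1}c_iF_i=DR,\qquad c_i\in K^D,\quad R\in K.$$

Write $D=D_0+D_1$, with $D_0=\partial_x+a_0\partial_{y_0}$ and $D_1=\sum_{i\ge1}a_i\partial_{y_i}$. These derivations commute.

Let $V\subset K$ consist of the finite sums $\sum_j\kappa_jh_j(x)$, where $D_0\kappa_j=0$ and each $h_j$ is a holomorphic germ. Then $V$ is a ring, it is stable under $D_1$, and it contains $F_i$ for $i\ge1$. Holomorphic germs have antiderivatives, so

$$V\subseteq D_0V,\qquad\text{and}\qquad D_0u\in V\ \Rightarrow\ u\in V\quad(u\in K).\tag{6}$$

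Substitute $\varepsilon a_i$ for $a_i$, for each $i\ge1$, and expand in Laurent series in $\varepsilon$. This embeds $K$ in $K((\varepsilon))$, fixes every $F_i$, and turns $D$ into $D_0+\varepsilon D_1$. Write $c_{i,j}$ and $R_j$ for the coefficients of $\varepsilon^j$.

Since $Dc_i=0$, we have $D_0c_{i,j}=-D_1c_{i,j-1}$. Induction from the lowest exponent, using (6), gives $c_{i,j}\in V$ for all $j$. For $j<0$, the relation gives

$$D_0R_j=-D_1R_{j-1}+\sum_{i\ge1}c_{i,j}F_i,$$

so $R_j\in V$ by the same induction. At $j=0$ we obtain

$$F_0=D_0R_0+D_1R_{-1}-\sum_{i\ge1}c_{i,0}F_i\ \in\ D_0K .$$

Write the resulting antiderivative of $F_0$ as a quotient of polynomials in the $a_i$, whose coefficients are finite sums of products of univariate holomorphic germs. Fix $a_i$ and $y_i$, for $i\ge1$, at small complex values where the denominator is not identically zero. This gives $w_1(x)w_N(y_0)\in D_0(E(a_0))$, contradicting Proposition 8. ∎

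### A.6 PROPOSITION 10

We first recall Ostrowski's criterion. We include a proof because $L$ may have more constants than $K$.

**Criterion.** *If $Du_1,\dots,Du_m\in K$ are independent modulo derivatives, then $u_1,\dots,u_m$ are algebraically independent over $K$, and $K(u_1,\dots,u_m)$ has the same constants as $K$.*

Extend $D$ to the polynomial ring $K[U_1,\dots,U_m]$ by $DU_j=Du_j$. It commutes with each $\partial/\partial U_j$. Suppose a polynomial of positive degree is killed by $D$. Differentiating it in the $U_j$ gives one of degree exactly one, say $\sum_jc_jU_j+r$. Then all $c_j$ are constants and $\sum_jc_jDu_j=-Dr$, a contradiction. So every constant of $K[U]$ lies in $K$.

In a nonzero $D$-stable ideal, choose a monic element with least leading monomial, for an order that refines degree. Its derivative has only smaller monomials and so vanishes. Thus the element is $1$, and the ideal is the whole ring.

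It follows that the kernel of $U_j\mapsto u_j$ is zero. Moreover, if $h\in K(U)$ is a constant, the ideal $\{P:Ph\in K[U]\}$ is nonzero and $D$-stable. So $h\in K[U]$, and then $h\in K$. This proves the criterion.

*Proof of Proposition 10.* By the criterion, the $G_i$ are algebraically independent over $K$, and $K_1=K(G_1,\dots,G_n)$ has constants $K^D$. The derivations $\partial/\partial G_i$ commute with $D$ on $K_1$.

It suffices to show that the $DI_S$ are independent modulo derivatives in $K_1$. Suppose

$$\sum_Sc_SH_S\prod_{i\in S}G_i=DR,\qquad R\in K_1,$$

with constants $c_S$ not all zero. Choose $S$ maximal under inclusion with $c_S\ne0$, and apply $\prod_{i\in S}\partial/\partial G_i$. This shows that $H_S$ has an antiderivative $U\in K_1$. Then $U,G_1,\dots,G_n$ are algebraically dependent over $K$. This contradicts the criterion applied to $H_S,F_1,\dots,F_n$. ∎

### A.7 PROPOSITION 11

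*Proof.* (1) Shrink the open set one step at a time. All values computed so far are continuous on the current set. A tested value either vanishes identically or has a constant nonzero sign on an open subset. Its integer part is constant near any point where the value is not an integer. If there is no such point, the value is locally constant. The process ends because the cost is finite.

(2) By (1), we may assume a fixed sequence of at most $m$ gates $\varphi_j$. Fix its wiring, that is, which inputs and earlier values feed each gate.

By the chain rule and induction, each $\partial^\alpha Z$ with $|\alpha|\le r$ is a polynomial in the quantities

$$(\partial^\beta\varphi_j)(\text{arguments of gate }j),\qquad|\beta|\le r.$$

This polynomial depends only on the wiring and on $\alpha$. There are at most $m\binom{k+r}{r}<|\mathcal A|$ such quantities. So the polynomials for $\alpha\in\mathcal A$ satisfy a nonzero algebraic relation. Let $P$ be the product of these relations over the finitely many wirings. ∎

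### A.8 PROPOSITION 12

We use two classical facts. Exponentials of polynomials with pairwise nonconstant differences are linearly independent over the rational functions. Also, a Gaussian function has no elementary antiderivative (Liouville; see Rosenlicht, 1972).

*Proof.* Let $\psi$ and $\Psi$ be the standard normal density and distribution function. The winning probability is analytic on the connected set of all means and positive standard deviations. Suppose a solver is cheaper than claimed. Proposition 11 then gives a polynomial relation, valid on this whole set, among the $2^n$ multilinear derivatives in the means of $X_1,\dots,X_n$.

Take $X_0\sim\mathcal N(0,1)$, $X_i\sim\mathcal N(-b_i,1)$ for $i\in[n]$, and $X_{n+1}\sim\mathcal N(t,\sigma^2)$. Choose the $b_i$ linearly independent over $\mathbb Q$. As $\sigma\to0$, dominated convergence gives a polynomial relation among the functions

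$$I_S(t)=\int_t^\infty\psi(x)\prod_{i\notin S}\psi(x+b_i)\prod_{i\in S}\Psi(x+b_i)\,dx .$$

Put $e_0=\psi(x)$ and $e_i=\psi(x+b_i)$. By the choice of the $b_i$ and the first fact, these are algebraically independent over $\mathbb C(x)$. On $K=\mathbb C(x,e_0,\dots,e_n)$, the derivations $\theta_i=e_i\,\partial/\partial e_i$ commute with $D=d/dx$.

Let $H_S=-e_0\prod_{i\in[n]\setminus S}e_i$, and suppose $cH_S+\sum_{i\ge1}c_ie_i\in DK$ with complex coefficients. Applying $\theta_0$ gives $cH_S\in DK$. Since $H_S$ is a nonzero multiple of a Gaussian, $c=0$. Applying $\theta_i$ then gives $c_i=0$.

By Proposition 10 with $F_i=e_i$, the $I_S$ are algebraically independent, a contradiction. ∎

### A.9 PROPOSITION 13

*Proof.* Let $X_0$ denote the constant $1$, and take

$$\Delta=\bigwedge_{j=1}^{d+1}\Big((X_j\ge0)\wedge\bigvee_{l=1}^c(X_j\le a_{jl}X_{j-1})\Big),\qquad0<a_{j1}<\dots<a_{jc}.$$

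Give $X_{d+1}\ge0$ the weight $e^x$, and give $X_j\le a_{jl}X_{j-1}$ the constant weight $u_{jl}$. For new inputs $z_{jl}>0$, set

$$u_{jc}=z_{jc},\qquad u_{jl}=\frac{\sum_{h\ge l}z_{jh}}{\sum_{h>l}z_{jh}}\quad(l<c).$$

This takes at most $2c(d+1)$ gates. The product of the satisfied weights telescopes, so the $j$-th disjunction contributes the factor $\sum_lz_{jl}\mathbf 1[x_j\le a_{jl}x_{j-1}]$. Hence the WMI equals $\sum_{\kappa\in[c]^{d+1}}I_\kappa\prod_jz_{j\kappa_j}$, where

$$I_\kappa=\int_0^{a_{1\kappa_1}}\!\int_0^{a_{2\kappa_2}x_1}\!\cdots\int_0^{a_{d+1,\kappa_{d+1}}x_d}e^{x_{d+1}}\,dx_{d+1}\cdots dx_1=r_\kappa\exp\Big(\prod_ja_{j\kappa_j}\Big)+r'_\kappa .$$

Here $r_\kappa\ne0$ and $r'_\kappa$ are rational functions of $a$.

The $c^{d+1}$ monomials in the exponents are distinct. By the first fact in A.8, their exponentials are algebraically independent over $\mathbb C(a)$, and hence so are the $I_\kappa$. Each $I_\kappa$ is a derivative of order $d+1$ of the WMI in the $z_{jl}$. For a solver of cost $m$, Proposition 11 therefore gives

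$$\big(m+2c(d+1)\big)\binom{k+d+1}{k}\ge c^{\,d+1}.\qquad∎$$
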